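# Exploring New Products with Noisy Reviews: Regret within a Constant Factor of Optimal under Logit Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform shows at most $c$ products of equal revenue to each of $T$ customers, who choose according to a multinomial logit model. Each purchase produces a review, from which both the platform and later customers learn. Baek, Dinev and Lykouris solved this problem when all new products share a prior, one review reveals quality, and the horizon is infinite. We treat arbitrary independent priors, arbitrary product-specific review noise, and any finite horizon. We give a policy whose regret is at most $C/\delta$ times the Bayes-optimal regret on every instance, where $C$ is an absolute constant. Two assumptions are needed. First, no product is more attractive than the outside option and the $c-1$ best incumbents together. Second, customers discount uncertain products by a margin $\delta$. Bayesian expected-utility customers have $\delta=(1-\beta)/8$ whenever the first assumption holds with slack factor $\beta<1$. Without such assumptions, regret can be negative. The ratio does not depend on the number of products, the capacity, the horizon, the priors or the review noise. The policy solves only single-product stopping problems.

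## 1 Introduction

A new product on a marketplace receives reviews only if it sells, and it sells only if it is displayed. The platform therefore controls how fast the market learns. Baek, Dinev and Lykouris [BDL26] modeled this as a sequence of capacitated assortment decisions under multinomial logit (MNL) demand. They found the optimal policy when the new products (*entrants*) share a prior, a single review reveals quality, and the horizon is infinite. These conditions settle *whether* a product should be explored and leave the question of *how*.

With noisy reviews the two questions can no longer be separated. Entrants that start out identical acquire different posteriors. Quality is never certain, so the platform must decide when to abandon a product, and that decision depends on the horizon. Noisy reviews, heterogeneous priors and finite horizons are three of the four open directions that close [BDL26]. That paper handles noise for one entrant and heterogeneous priors for two. It also shows that UCB and Thompson sampling can be arbitrarily far from optimal even without noise. We ask two questions.

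1. *Can a tractable policy stay within a constant factor of the optimal regret on every instance with noisy reviews?*
2. *Can that constant be independent of the capacity?* Under MNL demand, a good product lowers both the value of every other product and the rate at which they are reviewed. Ignoring this interaction distorts regret by factors polynomial in $c$.

### 1.1 Our contribution

**Model.** Products have independent unknown attraction parameters and equal revenues. Each product has its own prior and review process. Customers use an estimate of each attraction parameter based on the reviews so far. Regret over $T$ customers is measured against the best assortment under full information, as in [BDL26].

**Our results.** Under the two assumptions below, the answer to both questions is yes.

1. **A constant-factor policy (Theorem 5.1).** The policy *Multiscale Search or Screen* (MSS) has regret at most $C/\delta$ times that of the best policy for the instance.
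2. **A way to decouple MNL demand (Lemma 5.2).** MNL demand reweights the prior by a factor that depends on all products jointly. Up to a constant, this factor is a sum of product-form weights, one for each dyadic scale of total attraction. Products are independent again within each scale.
3. **Simpler policies fail (Section 6).** Displaying the $c$ products of highest index loses a factor $\Omega(\sqrt T)$ for every stationary single-product index. Policies that ignore how informative reviews are lose a factor $\Omega(T)$.
4. **An extension (Section 7).** For customers who use the posterior mean attraction, regret can be negative. MSS is still within a constant factor of optimal for a nonnegative variant of regret.

**Main modeling assumptions.** No single product may be more attractive than the outside option and the $c-1$ best incumbents together. This is weaker than the usual MNL-bandit assumption that no product beats the outside option [AAGZ19]. Customers must also be *$\delta$-cautious*, which roughly means that information raises a product's sales on average. Our guarantee is approximate, and the constant $C$ is large and has not been optimized.

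### 1.2 Related work

**Assortments and reviews.** The closest work is [BDL26]. The water level in our policy adapts its fictitious assortments, and our time change builds on its counting of no-purchase events. In MNL-bandits [AAGZ19], customers know the true parameters and regret is bounded by rates in $T$, not by the optimum for the given prior. Learning from reviews of a single product is studied in [IMSZ19, AMMO22].

**Approximating Bayes-optimal policies.** Relaxations give heuristics for assortments with independent demands [CG07] and constant-factor approximations of total *reward* in Bayesian bandits [FM11, GM13]. Such guarantees allow regret linear in $T$. Sellke and Valiant [SV26] proved the conjecture of [GM14] that Thompson sampling is 2-competitive for the *number of mistakes* in single-play bandits. That objective ignores the size of each mistake.

**Techniques we borrow.** We use the Gittins index [Git79] and the surrogate values behind the proofs of Whittle [Whi80] and Weber [Web92]; see [GJSS19, ST25] for selecting several items. Comparing a policy with a slowed-down competitor comes from min-sum covering [FLT04] and non-clairvoyant scheduling [IKM18]. Our fallback procedure uses the Lagrangian balancing of [GM13].

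## 2 Model

There are $n$ products. Product $i$ has an attraction parameter $w_i\ge0$, which is known for *incumbents* and random for *entrants*. Its reviews are summarized by a state $x_i$ in a countable set, for example the list of reviews itself. The state determines the posterior of $w_i$ and the law $P_i(x_i,\cdot)$ of the state after one more review. Parameters and reviews are independent across products.

Customers assign product $i$ the attraction $v_i=v_i(x_i)\ge 0$, with $v_i=w_i$ for incumbents. Write $v(S)=\sum_{i\in S}v_i$. In each round $t=1,\dots,T$:

1. The platform, which knows the model and the state $x=(x_i)$, offers a set $S$ of at most $c$ products.
2. The customer buys $i\in S$ with probability $v_i/(1+v(S))$, and otherwise buys nothing.
3. A purchase of $i$ earns $1$ and moves $x_i$ according to $P_i$.

By adding dummy incumbents of attraction $0$, we assume that $n>c$ and $|S|=c$.

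**Notation.** For a vector $Y$, let $\operatorname{top}(Y)$ be the sum of its $c$ largest entries and $Y_{(c)}$ its $c$-th largest entry. Let $W=\operatorname{top}(w)$. Let $a$ be $1$ plus the total attraction of the $c-1$ best incumbents. Thus $1+W\ge a$ and $1+\operatorname{top}(v)\ge a$. We write $\lesssim$ for inequality up to an absolute constant.

**Objective.** The regret of a policy $\pi$ is
$$\mathrm{Reg}(\pi)=T\,\mathbb E\Big[\frac{W}{1+W}\Big]-\mathbb E[\text{number of purchases}].$$

**Assumption 1 (no dominant product).** For every $i$, $w_i\le a$.

**Assumption 2 ($\delta$-cautious customers).** Let $f(v)=av/(a+v)$ and $\delta\in(0,1]$. For both $h(v)=v$ and $h(v)=f(v)-\delta v$, and at every state,
$$h(v_i(x_i))\le P_i[h(v_i)](x_i)\qquad\text{and}\qquad h(v_i(x_i))\le\mathbb E[h(w_i)\mid x_i].$$

**Example 2.1.** *Bayesian customers* maximize posterior expected utility plus a Gumbel shock, so $v_i=\exp\mathbb E[\log w_i\mid x_i]$. Suppose that entrants have integrable $\log w_i$ and $w_i\le\beta a$ with $\beta<1$. At $w=e^s\le\beta a$,
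$$\frac{d^2}{ds^2}f(e^s)=w\,\frac{1-w/a}{(1+w/a)^3}\ge\frac{1-\beta}{8}\,w .$$
So for $\delta=(1-\beta)/8$ both functions $h$ are convex in $\log w$. Jensen's inequality gives Assumption 2 for every prior and review process.

*Worst-case customers* use the lowest value in the posterior's support. They satisfy Assumption 2 with $\delta=1/4$, since both functions $h$ are then nondecreasing on $[0,a]$.

Some such restriction is needed for a ratio to make sense. With one product, $w_1\in\{2,8\}$ equally likely and Bayesian customers, the first customer buys with probability $4/5$, while the benchmark is $7/9$.

## 3 From customers to exposure time

### 3.1 A linearized regret

Define
$$V(x)=\mathbb E[W\mid x],\qquad B(x)=1+V(x),\qquad D(x,S)=V(x)-v(S),$$
$$u=\frac1{1+W},\qquad \bar u(x)=\mathbb E[u\mid x],\qquad p(x)=\frac1{1+\operatorname{top}(v)}.$$
With $\eta_i=\mathbb E[w_i\mid x_i]-v_i\ge0$, we have $D=\mathbb E[W-w(S)\mid x]+\sum_{i\in S}\eta_i$. The expected regret of a round is $1/(1+v(S))-\bar u$. Replacing $\bar u$ by $1/B$ gives the *linearized regret*
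$$\widetilde{\mathrm{Reg}}(\pi)=\sum_{t=1}^T\mathbb E\Big[\frac1{1+v(S_t)}-\frac1{B(x_t)}\Big]=\sum_{t=1}^T\mathbb E\Big[\frac{D(x_t,S_t)}{B(x_t)(1+v(S_t))}\Big].$$

Let $\mathcal L_iF=v_i\,(P_iF-F)$. Call $F$ *superharmonic* if $\mathcal L_iF\le0$ for all $i$. Posterior expectations satisfy $\mathcal L_iF=0$. The functions $-v_i$ and $\eta_i$ are superharmonic, and so is a minimum of superharmonic functions.

The next two lemmas are proved in Appendix A.

**Lemma 3.1.** Let $Y$ be the sum of the $k$ largest of some independent variables in $[0,a]$. Then $\mathbb E(a+Y)^{-j}\lesssim(a+\mathbb EY)^{-j}$ for $j=1,2$. In particular, $\mathbb E[u^j\mid x]\lesssim B(x)^{-j}$.

**Lemma 3.2.** Let $\chi(w)>0$ change by at most a factor $\kappa$ when one entrant's parameter changes. Then for all $x$ and $S$,
$$\mathbb E[(W-w(S))\chi\mid x]\le128\kappa^2\,\mathbb E[W-w(S)\mid x]\;\mathbb E[\chi\mid x].$$

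**Lemma 3.3.** Under Assumptions 1 and 2, every policy satisfies $\delta\,\widetilde{\mathrm{Reg}}\lesssim\mathrm{Reg}\le\widetilde{\mathrm{Reg}}$. Moreover, there is a superharmonic function $\Xi$ with
$$0\le\Xi\lesssim p-1/B\qquad\text{and}\qquad p\lesssim\Xi+\bar u.\tag{1}$$

*Proof.* Jensen's inequality gives $\bar u\ge1/B$, hence $\mathrm{Reg}\le\widetilde{\mathrm{Reg}}$.

For the other bound, condition on $x$. The regret of a round, multiplied by $1+v(S)$, equals
$$\mathbb E[u(W-w(S))]+\sum_{i\in S}\mathbb E[u(w_i-v_i)].$$
By Cauchy–Schwarz and Lemma 3.2 with $\chi=1+W$ and $\kappa=2$, the first term is at least $\mathbb E[W-w(S)]/(512B)$.

For an entrant $i$, fix the other parameters. Then $u=u(w_i)=1/(a'+\max(w_i,\lambda))$ for some $\lambda$ and some $a'\ge a$. So $(a+w_i)u(w_i)$ is nondecreasing in $w_i$, and
$$\mathbb E[u(w_i)(w_i-v_i)]\ge u(v_i)(a+v_i)\,\mathbb E\frac{w_i-v_i}{a+w_i}=u(v_i)\frac{(a+v_i)^2}{a^2}\,\mathbb E[f(w_i)-f(v_i)]\ge\delta\,u(v_i)\,\eta_i .$$
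Since $u(v_i)\ge u/2$, averaging gives at least $\delta\eta_i/(2B)$. The whole expression is therefore $\gtrsim\delta D/B$.

Take $\Xi=p-\bar u$. It is the regret of the myopic assortment, so it is nonnegative, and (1) follows. As a function of an entrant's $v_i$, we have $p=1/(a'+\max(v_i,\lambda))$ with $a'\ge a$. This is concave and nonincreasing in $f(v_i)$. Assumption 2 gives $P_if(v_i)\ge f(v_i)$, so $p$ and $\Xi$ are superharmonic. ∎

### 3.2 Exposure time

Consider the following continuous-time system. A policy chooses display rates $\rho\in[0,1]^n$ with $\sum_i\rho_i=c$, that is, a mixture of assortments. Product $i$ is bought at rate $\rho_iv_i$, and no-purchase events occur at rate $1$. Each event counts as a customer. Let $\Theta$ be the time of the $T$-th event, and extend $D(x,\cdot)$ linearly to $\rho$.

This system is equivalent to the model of Section 2. A discrete policy is run by holding each assortment until the next event. Conversely, given a continuous policy, simulate the time of the next event. Then draw $S$ from the mixture in force at that time, reweighted by $1+v(S)$, and offer it. Product $i$ is bought with probability $\rho_iv_i/(1+v\cdot\rho)$, as required. In both directions,
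$$\widetilde{\mathrm{Reg}}(\pi)=\mathbb E\int_0^\Theta\frac{D(x_s,\rho_s)}{B(x_s)}\,ds.\tag{2}$$

**Tapes.** Draw in advance the *tape* $X_i(\cdot)$ of each product, which is its state as a function of its exposure. The tapes are independent Markov chains with generators $\mathcal L_i$. A policy has exposures $N_i(s)=\int_0^s\rho_i$ and state $x_s=(X_i(N_i(s)))_i$. This is the standard multiparameter formulation of bandits [Man87]. For bounded $F$, the process $F(x_s)-\sum_i\int_0^s\mathcal L_iF\,dN_i$ is a martingale.

We will run two policies on the same tapes with independent auxiliary randomness. The *join* $x_t\vee x'_s$ of their states is the state at exposures $\max(N_i(t),N'_i(s))$. Stop one policy at a finite stopping time and replay the other from the start. The replay reads new parts of the tapes using only what has already been read. Therefore:

**(J)** With either time frozen, the join evolves in the other time as the state of a nonanticipating policy, with display rates at most those of the moving policy. In particular, bounded superharmonic functions of the join are supermartingales.

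## 4 Exploration with additive rewards

This section builds the controller that we use at each scale. An *additive problem* consists of independent bounded parameters $w_i$ with tapes as above (with any bounded jump rates), a horizon $H$, and bounded reward rates $r_i(x_i)$ such that
$$\mathcal L_ir_i\ge0\qquad\text{and}\qquad r_i(x_i)\le\mathbb E[w_i\mid x_i].\tag{3}$$
In this section only, $D(x,S)=V(x)-r(S)$. Let $\Delta(x)=\min_SD(x,S)$. Both functions are nonnegative and superharmonic. The *loss* of a policy is $\mathbb E\int_0^HD\,dt$, and $L^\star$ is its infimum.

### 4.1 The Search or Screen policy

The value of product $i$ against a sure reward rate $z$ is
$$\phi_i(x_i,z)=\sup_\sigma\ \mathbb E_{x_i}\int_0^\sigma\frac{e^{-s/H}}{H}\big(r_i(X_i(s))-z\big)\,ds,$$
where $\sigma$ ranges over stopping times. Its Gittins index is $g_i=\min\{z:\phi_i(x_i,z)=0\}$.

**Algorithm 1: Search or Screen (SoS).** At state $x$, let $G$ be the $c$ products with the highest $r_i$. If $\Delta=0$, display $G$. Otherwise:

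1. Find the *water level* $z$ with $\sum_{j\in G}(z-r_j)^+=\Delta/2$. Display $K=\{j:r_j\ge z\}$ at rate $1$. Let $\ell=c-|K|$ and $\phi_i=\phi_i(x_i,z)$.
2. **Search.** If $\sum_{i\notin G}\phi_i>\Delta$, fill the other $\ell$ slots with the products outside $K$ of highest Gittins index.
3. **Screen.** Otherwise, display each $i\notin G$ at rate $\rho_i=\frac{\phi_i}{3(\phi_i+z-r_i)}$, and split the remaining capacity equally among $G\setminus K$.

The policy searches when challengers are so plentiful that only some of them need to succeed. It screens when each challenger deserves its own share of attention.

For $i\notin G$ we have $z-r_i\ge\Delta/(2\ell)$. So when screening, these products use capacity at most $2\ell/3$, and $\rho_j\ge1/3$ for all $j\in G$. Since $V=r(K)+\ell z+\Delta/2$, in both modes
$$D(x,\rho)=\Delta/2+\sum_{i\notin K}\rho_i(z-r_i).\tag{4}$$
In particular, $D(x,\rho)\le\frac43\Delta$ when screening.

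We allow SoS to be *interrupted*. Any nonanticipating policy may take over for finite periods, during which the clock of SoS is stopped and no loss is counted. Below, $t$ is time on this clock. Thus $N_i(t)-\int_0^t\rho_i$ is nondecreasing.

**Theorem 4.1.** In any additive problem, with any interruptions, the loss of SoS is at most $176L^\star$. Its expected loss while searching, over the whole interval $[0,\infty)$, is at most $4L^\star$.

### 4.2 Guarantee for SoS (Proof of Theorem 4.1)

Let $L$ be the loss of SoS. Let $L'$ be the loss of an arbitrary uninterrupted policy, the *competitor*. We mark the competitor's quantities with primes.

**Lemma 4.2.** The expected loss of SoS while searching, over $[0,\infty)$, is at most $4L'$.

**Lemma 4.3.** $\int_0^H\mathbb E[\Delta(x_t)\mathbf 1\{\text{SoS screens at }t\}]\,dt\le89L'+0.225L$.

*Proof of Theorem 4.1.* The lemmas give $L\le4L'+\frac43(89L'+0.225L)$, so $L\le176L'$. Take the infimum over competitors here and in Lemma 4.2. ∎

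Both lemmas use some facts about order statistics. Let $\Lambda_i(Y)$ be the $c$-th largest entry of $Y$ other than $Y_i$. Then $\operatorname{top}(Y)=\operatorname{top}(Y_{-i})+(Y_i-\Lambda_i)^+$. Also $\max(Y_i,\Lambda_i)=\max(Y_i,Y_{(c)})$ and $(Y_i-\Lambda_i)^+=(Y_i-Y_{(c+1)})^+$. Hence, for $|S|=c$,
$$\sum_{i\in S}\max(Y_i,\Lambda_i)\le\operatorname{top}(Y),\qquad\sum_{i\notin S}(Y_i-\Lambda_i)^+\le\operatorname{top}(Y)-Y(S).\tag{5}$$
If the entries are independent, then $\Lambda_i\le Y_{(c)}$ and Jensen's inequality give
$$\mathbb E(Y_i-z)^+\le\mathbb E(Y_i-\Lambda_i)^+\qquad\text{for all }z\ge\mathbb EY_{(c)}.\tag{6}$$

### 4.3 The cost of searching (Lemma 4.2)

*Proof.* The function $\phi_i(x_i,\cdot)$ is convex, vanishes for large $z$, and has slope $-1$ for small $z$. So $\phi_i(x_i,z)=\mathbb E(Z_i-z)^+$ for some random variable $Z_i\le g_i$. Take the $Z_i$ independent. By (3),
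$$(r_i-z)^+\le\phi_i(x_i,z)\le\mathbb E[(w_i-z)^+\mid x_i].\tag{7}$$
The Bellman equation of the stopping problem gives
$$H\mathcal L_i\phi_i(x_i,z)\le\phi_i(x_i,z)+z-r_i=\mathbb E\max(Z_i,z)-r_i,\quad\text{with equality if }z\le g_i.\tag{8}$$
Also $\mathcal L_i\phi_i\ge0$. This is trivial where $\phi_i=0$, and follows from (7) and (8) elsewhere.

Let $\Psi(x)=V(x)-\mathbb E\operatorname{top}(Z)$. Applying (7) one coordinate at a time shows that $0\le\Psi\le\Delta$. Moreover $-\mathcal L_i\Psi=\mathbb E[\mathcal L_i\phi_i(x_i,\Lambda_i(Z))]$, so
$$0\le-H\mathcal L_i\Psi\le\mathbb E\max(Z_i,\Lambda_i(Z))-r_i,\tag{9}$$
with equality on the right if $\Lambda_i(Z)\le g_i$ almost surely.

By (5) and (9), $H\Psi$ drifts down at rate at most $D$ under any policy. Also $H\,\mathbb E\Psi(x'_H)\le H\,\mathbb E\Delta(x'_H)\le L'$. Therefore $H\Psi(x_0)\le2L'$.

Suppose that SoS searches and displays $S$. Then $\mathbb EZ_{(c)}>z$. Otherwise (5) and (6) would give $\sum_{i\notin G}\phi_i\le\mathbb E[\operatorname{top}(Z)-Z(G)]\le\Delta$.

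For $i\in S\setminus K$, at most $c-1$ other products have an index above $g_i$. So (9) holds with equality, and its right side is at least $z-r_i$. By (4), $H\Psi$ drifts down at rate at least $D-\Delta/2\ge D/2$. Since $\Psi$ is nonnegative and superharmonic, the total loss while searching is at most $2H\Psi(x_0)\le4L'$. ∎

### 4.4 Technical crux: the cost of screening (Lemma 4.3)

We first put a price on exposure. Define
$$\tau(y)=\min_{|J|<c}\frac{V(y)-r(J)}{c-|J|},\qquad q_i(y)=\tau(y)-r_i(y_i)+\mathbb E[(w_i-\Lambda_i(w))^+\mid y],$$
$$\Gamma_z(y)=V(y)-cz-\sum_j(r_j(y_j)-z)^+.$$

**Lemma 4.4.** The prices $q_i$ are nonnegative and superharmonic. Moreover:

(a) If $\Gamma_z(y)\ge0$, then $q_i(y)\ge\mathbb E[\max(w_i,z)\mid y_i]-r_i(y_i)$.

(b) For any display rates $\rho$ and $\rho'$, $\ \sum_i\rho'_i(1-\rho_i)q_i(y)\le D(y,\rho')+D(y,\rho)$.

*Proof.* Each of the three terms of $q_i$ is superharmonic. Since $W\ge w(J)+(c-|J|)w_{(c)}$, we have $\tau\ge\mathbb Ew_{(c)}$. By (6), $q_i\ge\mathbb E\max(w_i,\tau)-r_i\ge0$.

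If $\Gamma_z\ge0$, then $r(J)+(c-|J|)z\le V$ for every $J$. So $z\le\tau$, which gives (a).

For (b), it suffices to consider assortments $S$ and $S'$. Taking $J=S\cap S'$ gives $\sum_{i\in S'\setminus S}(\tau-r_i)\le D(y,S')$. By (5), the remaining terms sum to at most $D(y,S)$. ∎

*Proof of Lemma 4.3.* Let $d(t)$ and $d'(s)$ be the expected loss rates of SoS and the competitor, and let $y_{t,s}=x_t\vee x'_s$. By (J),
$$\mathbb ED(y_{t,s},\rho(t))\le d(t),\qquad\mathbb ED(y_{t,s},\rho'(s))\le d'(s).\tag{10}$$
Let $s_i(t)=\inf\{s:N'_i(s)>N_i(t)\}$ be the time at which the competitor overtakes the exposure $N_i(t)$.

**Step 1: to have a small loss rate, the competitor must overtake SoS.** Condition on the history of SoS up to a time $t\le H$ at which it screens. This fixes $x,\Delta,G,z$ and $\rho$. Write $y_s=y_{t,s}$ and $\Gamma=\Gamma_z$. Then $\Gamma(x)=\Delta/2$, and for all $y$ and $\rho'$,
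$$\Gamma(y)+\sum_i\rho'_i(z-r_i(y))^+\le D(y,\rho').\tag{11}$$
Let $\vartheta$ be the first time that $\Gamma(y_s)<0$, capped at $t/40$. Then $\Gamma(y_\vartheta)\le D(y_{t/40},\rho'(t/40))$. Since $V(y_s)$ is a martingale,
$$\frac\Delta2\le\mathbb ED(y_{t/40},\rho'(t/40))+\sum_i\mathbb E\big[(r_i(y_\vartheta)-z)^+-(r_i(x)-z)^+\big].\tag{12}$$
The $i$-th difference vanishes outside the event $O_i=\{s_i(t)<\vartheta\}$. Let $\beta_i=\mathbb E[\max(w_i,z)\mid x_i]-r_i(x_i)$.

For $i\in G$, the quantity $(r_i(y_s)-z)^+$ is at most the martingale $\mathbb E[(w_i-z)^+\mid y_s]$. So the $i$-th term of (12) is at most $\beta_i\mathbb P(O_i)\le3\rho_i\beta_i\mathbb P(O_i)$.

For $i\notin G$, inequality (8) shows that after time $s_i(t)$, the process $e^{-s/H}\phi_i(y_s,z)$ has drift at most $\rho'_i(s)(z-r_i(y_s))^+/H$. By (7), the $i$-th term is at most
$$e^{1/40}\Big(\phi_i(x_i,z)\,\mathbb P(O_i)+\frac1H\mathbb E\int_0^\vartheta\rho'_i(s)(z-r_i(y_s))^+ds\Big).$$
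Here $\phi_i(x_i,z)=3\rho_i(\phi_i+z-r_i)\le3\rho_i\beta_i$. By (11), the integrands sum over $i$ to at most $D(y_s,\rho'(s))$.

On $O_i$, the state $y_{s_i(t)}$ has $\Gamma\ge0$ and has $i$-th coordinate $x_i$. So $\beta_i\le q_i(y_{s_i(t)})$ by Lemma 4.4(a). Now remove the conditioning, apply (10), and integrate over $t$. The integral in Lemma 4.3 is at most
$$2\big(40L'+e^{1/40}(L'+3I)\big),\qquad I=\sum_i\mathbb E\int_0^H\rho_i(t)\mathbf 1\{s_i(t)<t/40\}\,q_i(y_{t,s_i(t)})\,dt.\tag{13}$$

**Step 2: the competitor pays for the exposure on which it is ahead.** Let $t_i(s)=\inf\{t:N_i(t)>N'_i(s)\}$. Change variables from $t$ to the exposure level $N_i(t)$, and then to $s$. Levels skipped during interruptions only add nonnegative terms, so
$$I\le\int_0^{H/40}\sum_i\mathbb E\big[\rho'_i(s)\mathbf 1\{40s<t_i(s)\le H\}\,q_i(y_{t_i(s),s})\big]\,ds.$$
If $t_i(s)>40s$, then $\int_0^{40s}\rho_i\le N'_i(s)\le s$. In that case
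$$1\le\frac1{19s}\int_{20s}^{40s}(1-\rho_i(t))\,dt.$$
Insert this factor. For fixed $s$, the process $q_i(y_{t,s})$ is a nonnegative supermartingale in $t$, and $t_i(s)$ is a stopping time. So for $t\le40s$,
$$\mathbb E\big[\rho'_i(s)(1-\rho_i(t))\mathbf 1\{40s<t_i(s)\le H\}\,q_i(y_{t_i(s),s})\big]\le\mathbb E\big[\rho'_i(s)(1-\rho_i(t))\,q_i(y_{t,s})\big].$$
Summing over $i$, Lemma 4.4(b) and (10) give
$$I\le\int_0^{H/40}\frac1{19s}\int_{20s}^{40s}\big(d'(s)+d(t)\big)\,dt\,ds\le\frac{20}{19}L'+\frac{\ln2}{19}L.$$
Substituting into (13) and using $e^{1/40}<1.026$ proves the lemma. ∎

## 5 Exploration under MNL demand

Objective (2) differs from an additive problem in three ways. The weight $1/B$ couples the products. The horizon $\Theta$ is random. Finally, if displayed attraction stays far below $B$, then $\Theta$ is long and the platform should mainly try to shorten it. Scales handle the first two differences, and a fallback procedure handles the third.

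### 5.1 The multiscale policy

The *scales* are $b\in\{a,2a,4a,\dots\}$. For each scale, let $H_b=T/b$ and
$$\omega_b(w)=\prod_i\omega_{b,i}(w_i),\qquad\omega_{b,i}(w_i)=\exp\big(-(w_i/b-1/c)^+\big)\in[1/e,1].$$
Write $\bar\omega_{b,i}(x_i)$ and $\bar\omega_b(x)$ for their posterior means.

Let $\mathbb Q_b$ be the law of the parameters and tapes, reweighted by $\omega_b$. Products remain independent under $\mathbb Q_b$. Each tape keeps its jump rates, and has kernel $P_i(x_i,x_i')\,\bar\omega_{b,i}(x_i')/\bar\omega_{b,i}(x_i)$. *Problem $b$* is the additive problem with law $\mathbb Q_b$, horizon $H_b$ and rewards
$$r_i=\mathbb E_{\mathbb Q_b}[w_i\mid x_i]-\eta_i/\bar\omega_{b,i}.$$
Since $\eta_i$ is superharmonic under the true law, $\eta_i/\bar\omega_{b,i}$ is superharmonic under $\mathbb Q_b$. So (3) holds.

Let $b(x)$ be the smallest scale that is at least $1024B(x)$. Then $b(x)\le2048B(x)$.

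**Algorithm 2: Multiscale Search or Screen (MSS).**

1. At state $x$, use the rates $\rho$ that SoS prescribes for problem $b(x)$.
2. Call $x$ *poor* if $1+v\cdot\rho<B(x)/2$. In a poor state, switch permanently to Fallback at rate $1/H_{b(x)}$.

**Fallback from state $x$.** For a scale $b$, let $z=b/c$ and
$$\psi_i=\max_\sigma\ \mathbb E_{x_i}\big[(v_i(X_i(\sigma))-z)^+-z\sigma/H_b\big],$$
where the maximum is over stopping times in $\{0,H_b/n,2H_b/n,\dots,H_b\}$ and the expectation uses the true law. The scale *passes* if $\sum_i\psi_i\ge b$. No scale $b\ge ca$ passes. Take the largest passing scale, or go to step 3 if there is none.

1. Make each product with $\psi_i\ge z$ a group by itself. Bundle the others greedily into groups with total $\psi$ in $[z,2z)$, leaving at most one smaller group. Assign the $c$ groups of largest total (or all groups, if there are fewer) to separate slots.
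2. Each slot runs the stopping rules of its products in turn. It *keeps* the first product that stops with $v_i>z$ and then goes idle. It starts no new product after time $H_b$.
3. When all slots have finished, display the $c$ products with the highest current $v_i$ to every remaining customer.

**Theorem 5.1.** There is an absolute constant $C$ such that, for every instance satisfying Assumptions 1 and 2 and every horizon $T$,
$$\mathrm{Reg}(\mathrm{MSS})\le\frac C\delta\,\inf_\pi\mathrm{Reg}(\pi).$$

**Remark.** MSS uses $O(\log 2c)$ scales. At each scale it needs only single-product stopping problems and the expected top-$c$ sum of independent variables. When state spaces and supports are finite, each decision takes polynomially many real operations, counting scalar and matrix exponentials as operations.

### 5.2 Guarantee for MSS (Proof of Theorem 5.1)

Let $D_b$ and $L_b^\star$ be the loss rate and the optimal loss of problem $b$. Define
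$$\hat D_b(x,S)=\bar\omega_b(x)D_b(x,S)=\mathbb E[\omega_b\,(W-w(S))\mid x]+\sum_{i\in S}\eta_i\prod_{j\ne i}\bar\omega_{b,j},$$
and let $\hat\Delta_b=\min_S\hat D_b$ and $\hat L_b=\bar\omega_b(x_0)L_b^\star$. The functions $\hat D_b$ and $\hat\Delta_b$ are superharmonic under the true law. Over any adapted set of times, a change of measure gives $\mathbb E\int\hat D_b=\bar\omega_b(x_0)\,\mathbb E_{\mathbb Q_b}\int D_b$.

Fix any policy $\pi'$. Let $\zeta$ be the time at which MSS switches or serves its last customer, whichever comes first. Let $M=\mathbb E\int_0^\zeta D/B\,ds$.

**Lemma 5.2.** For all $x$ and $S$:

(a) $\sum_bb^{-j}\hat D_b(x,S)\lesssim D(x,S)/B(x)^j$ for $j=1,2$.

(b) $D(x,S)\lesssim\hat D_{b(x)}(x,S)$.

**Lemma 5.3.** $\sum_b\hat L_b/b\lesssim\widetilde{\mathrm{Reg}}(\pi')$.

**Lemma 5.4.** $M\lesssim\sum_b\hat L_b/b$.

**Lemma 5.5.** The expected time that MSS spends in Fallback is $\lesssim\widetilde{\mathrm{Reg}}(\pi')+M$.

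*Proof of Theorem 5.1.* Since $D/B\le1$, equation (2) and Lemmas 5.3–5.5 give
$$\widetilde{\mathrm{Reg}}(\mathrm{MSS})\lesssim\widetilde{\mathrm{Reg}}(\pi').\tag{14}$$
Lemma 3.3 converts this into the theorem. ∎

### 5.3 Decoupling the products (Lemmas 5.2 and 5.3)

*Proof of Lemma 5.2.* Keeping only the factors of the $c$ best products gives $\omega_b\le e^{1-W/b}$. Summing over dyadic scales gives $\sum_bb^{-j}\omega_b\lesssim u^j$. Also $\prod_{k\ne i}\bar\omega_{b,k}\le e\,\bar\omega_b$. Part (a) now follows from Lemma 3.2 with $\chi=u^j$ and from Lemma 3.1.

If $W\le b$, then fewer than $c$ products exceed $b/c$. So $\omega_b\ge e^{-W/b}\ge1/e$. For $b=b(x)$, Lemma 3.2 with $\chi=1+W$ gives
$$\mathbb E[(W-w(S))\mathbf 1\{W>b\}\mid x]\le\frac{512B}{b}\,\mathbb E[W-w(S)\mid x]\le\tfrac12\,\mathbb E[W-w(S)\mid x].$$
Also $\mathbb P(W\le b\mid x)\ge1/2$. Hence $\hat D_b\ge D/(2e)$. ∎

*Proof of Lemma 5.3.* In problem $b$, follow $\pi'$ until its last customer, at time $\Theta'$. Then hold an assortment that minimizes $D_b$ at that time. Since $\hat\Delta_b$ is superharmonic, its expectation at time $\Theta'$ is at most that of $\hat D_b(x'_t,S'_t)$ for each customer $t$. Therefore
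$$\hat L_b\le\mathbb E\int_0^{\Theta'}\hat D_b\,ds+\frac Tb\,\mathbb E\hat\Delta_b(x'_{\Theta'})\le\mathbb E\int_0^{\Theta'}\hat D_b\,ds+\frac1b\sum_{t=1}^T\mathbb E\hat D_b(x'_t,S'_t).$$
Divide by $b$, sum over scales, and apply Lemma 5.2(a). The result is $\lesssim\mathbb E\int_0^{\Theta'}D/B\,ds+\sum_t\mathbb E[D/B^2]$. Each of these two terms is at most $\widetilde{\mathrm{Reg}}(\pi')$, the second because $1+v(S)\le B$. ∎

### 5.4 The cost before the switch (Lemma 5.4)

*Proof.* Fix a scale $b$. While $b(x)=b$, Lemma 5.2(b) gives $D/B\lesssim\hat D_b/b$. Under $\mathbb Q_b$, MSS is SoS for problem $b$, interrupted whenever $b(x)\ne b$. For the analysis, let this copy of SoS continue alone after time $\zeta$. Let $t_b$ be the time at which its clock reaches $H_b$.

By Theorem 4.1, the contribution of scale $b$ to $M$ before time $t_b$ is $\lesssim\hat L_b/b$. The same holds for its contribution while searching at any time. Since $\hat\Delta_b$ is superharmonic, Theorem 4.1 also gives
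$$\mathbb E\hat\Delta_b(x_{t_b})\le176\,\hat L_b/H_b.\tag{15}$$
It remains to bound screening at scale $b$ between $t_b$ and $\zeta$. During screening, $D\lesssim\hat D_b\le\frac43\hat\Delta_b$.

*States that are not poor.* Customers arrive at rate $1+v\cdot\rho\gtrsim b$, so $D/B\lesssim(1+v\cdot\rho)\hat\Delta_b/b^2$. At most $T$ customers remain. For each of them, the expected value of $\hat\Delta_b$ on arrival is at most the bound in (15). So the contribution is $\lesssim(T/b^2)\hat L_b/H_b=\hat L_b/b$.

*Poor states.* Here $D>B/2$, so $\hat\Delta_b\gtrsim b$. By (15) and the maximal inequality for nonnegative supermartingales, such a state is reached after $t_b$ with probability $\lesssim\hat L_b/(bH_b)$. From then on, the expected time spent in poor states of scale $b$ before the switch is at most $H_b$. Since $D/B\le1$, the contribution is $\lesssim\hat L_b/b$. ∎

### 5.5 The cost after the switch (Lemma 5.5)

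*Proof.* Let $x$ be the state at the switch. Let $b^\ast$ be the largest passing scale, or $a$ if none passes.

**Step 1: Fallback takes expected time $\lesssim T/b^\ast$.** In the last stage of Fallback, each customer takes expected time $p\le1/a$. This settles the case in which no scale passes.

Otherwise, write $z=b^\ast/c$ and $H=H_{b^\ast}$. The assigned groups have total $\psi$ at least $b^\ast$, because either all groups are assigned or each of the $c$ assigned groups has total at least $z$.

Consider one group, with total $\bar\psi$. Let $Y$ be the attraction of the kept product, or $0$ if none is kept. Let $\sigma$ be the time used, and let $\alpha$ be the probability that all products of the group are started. By independence, $\mathbb E[(Y-z)^+-z\sigma/H]\ge\alpha\bar\psi$. If some product is not started, then a product was kept or $\sigma\ge H$. Hence
$$\mathbb EY\ge z\,\mathbb P(\text{kept})+z\,\mathbb E\sigma/H+\alpha\bar\psi\ge(1-\alpha)z+\alpha\bar\psi\ge\bar\psi/2.$$
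The last inequality holds because $\bar\psi<2z$ for a bundle and $\alpha=1$ for a single product.

The variables $Y$ of different groups are independent and lie in $[0,a]$, and all slots finish by time $2H$. By Lemma 3.1, $\mathbb Ep\lesssim1/b^\ast$ at that point. By (1) and Lemma 3.1, $p\lesssim\Xi+\bar u\lesssim p$, and $\Xi+\bar u$ is superharmonic. So $\mathbb Ep\lesssim1/b^\ast$ for every later customer as well.

**Step 2: a failing scale limits every policy.** Suppose that $b$ does not pass, and let $z=b/c$. Consider any policy that starts from $x$ and stops by time $H_b$. Given the other tapes, its exposure of product $i$ is a stopping time of tape $i$. Rounding it up to the grid adds at most $H_b/n$ and does not decrease $\mathbb E(v_i-z)^+$. The total exposure is at most $cH_b$. So when the policy stops,
$$\mathbb E\operatorname{top}(v)\le cz+\sum_i\mathbb E(v_i-z)^+\le cz+\sum_i\psi_i+(c+1)z<4b.\tag{16}$$

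**Step 3: comparison with $\pi'$.** Let $\hat C=\sum_b\hat D_b/b$. It is superharmonic, and $D/B\lesssim\hat C\lesssim D/B$ by Lemma 5.2. Replay $\pi'$ on the same tapes and let $y_s=x_\zeta\vee x'_s$. Define
$$R=\mathbb E\Big[\int_0^{\Theta'}\hat C(y_s,S'_s)\,ds+T\,\Xi(y_{\Theta'})\ \Big|\ \text{history of MSS up to }\zeta\Big].$$
By (J), replacing $y$ by $x'$ does not decrease $\mathbb ER$. By (1), $T\,\mathbb E\Xi(x'_{\Theta'})\le\sum_t\mathbb E\Xi(x'_t)\lesssim\widetilde{\mathrm{Reg}}(\pi')$, where the sum is over customers. Hence $\mathbb ER\lesssim\widetilde{\mathrm{Reg}}(\pi')$.

Condition on the history of MSS up to the switch. Let $\vartheta$ be the first time that $D(y_s,S'_s)\le B(y_s)/2$, capped at $\Theta'$. Before $\vartheta$ we have $\hat C\gtrsim1$, so $\mathbb E\vartheta\lesssim R$. If $\vartheta<\Theta'$, then $p(y_\vartheta)\le2/B(y_\vartheta)\le2\bar u(y_\vartheta)$. If $\vartheta=\Theta'$, then (1) bounds $p(y_\vartheta)$. Since $\bar u(y_s)$ is a martingale,
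$$A:=\mathbb E[\vartheta+Tp(y_\vartheta)]\lesssim R+T\bar u(x).$$
By Markov's inequality, with probability at least $1/2$ we have both $\vartheta\le2A$ and $1+\operatorname{top}(v(y_\vartheta))\ge T/(2A)$.

The scale $b=2b^\ast$ does not pass. If $H_b\ge2A$, apply (16) to $y_s$ stopped at $\min(\vartheta,H_b)$. This gives $T/(4A)\le1+4b\le5b$. So $T/b\le20A$ in either case, and
$$T/b^\ast\lesssim R+T\bar u(x)\lesssim R+H_{b(x)}.$$

Finally, the switch occurs at rate $1/H_{b(x)}$ in poor states. So $\mathbb E[H_{b(x_\zeta)}\mathbf 1\{\text{switch}\}]$ equals the expected time spent in poor states before $\zeta$. This is at most $2M$, because $D/B>1/2$ there. Together with Step 1, this proves the lemma. ∎

## 6 Comparison to canonical algorithms

MSS compares products with a level that depends on all of them, and it uses the review laws. Neither feature can be dropped. The instances below have worst-case customers, so Assumptions 1 and 2 hold with $\delta=1/4$, and every round has nonnegative expected regret.

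An *index rule* gives each product a score that depends only on its own description and state, on $c$, and on $T$. It displays the $c$ highest scores and breaks ties by label. The Gittins rule with any discount factor is an example.

**Proposition 6.1.** With $c=2$, every index rule has regret $\Omega(\sqrt T)$ times the optimum on some instance.

*Proof.* Let $q=T^{-1/2}$. Incumbents have attraction $1/2$. An entrant has attraction $1$ with probability $q$ and $1/4$ otherwise, and one review reveals it.

Suppose that a fresh entrant scores above an incumbent. Take one incumbent and two entrants, as in the over-exploration example of [BDL26]. The rule loses at least $3/7-1/3$ in the first round. Pairing each entrant in turn with the incumbent takes $14$ rounds on average and loses at most $28q$.

Otherwise, take two incumbents, labeled first, and one entrant. The rule never explores and loses $qT/10$. Exploring at once loses at most $7$. ∎

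A policy is *likelihood-oblivious* if it sees the history, the posteriors and the $v_i$, but not the kernels $P_i$. Thompson sampling and quantile-based UCB are examples.

**Proposition 6.2.** With $c=1$, every likelihood-oblivious policy has regret $\Omega(T)$ times the optimum on some instance.

*Proof.* Let $T\ge2$, $k=\lceil\log_2T\rceil$ and $n=2kT$. Each entrant has attraction $1/4$ or $1$ with equal probability. For $k$ entrants, placed at random, one review reveals the parameter. The reviews of the others carry no information.

Trying the informative entrants until one is good loses at most $10+T2^{-k}\le11$. With probability at least $1/2$, an oblivious policy never displays an informative entrant. Until it displays one, it loses at least $3/20$ per round. ∎

## 7 Extension to posterior-mean customers

If $v_i=\mathbb E[w_i\mid x_i]$, concavity makes regret negative already for a single uncertain product. The linearized regret remains nonnegative. It compares each round with the revenue $V(x_t)/(1+V(x_t))$.

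**Theorem 7.1.** Under Assumption 1 with posterior-mean customers, $\widetilde{\mathrm{Reg}}(\mathrm{MSS})\le C\inf_\pi\widetilde{\mathrm{Reg}}(\pi)$ for an absolute constant $C$.

*Proof.* The proof of (14) used Assumption 2 only for $h(v)=v$, which holds here, and through (1). Take
$$\Xi(x)=\min_S\ \mathbb E\Big[\frac1{a+w(S)}-\frac1{a+W}\ \Big|\ x\Big].$$
This function is nonnegative and superharmonic. Jensen's inequality gives $\Xi\ge p/2-\bar u$. For the myopic assortment $S$, apply Lemma 3.2 with $\chi=1/((a+w(S))(a+W))$. By Cauchy–Schwarz and Lemma 3.1, $\mathbb E[\chi\mid x]\lesssim p/B$. Hence $\Xi\lesssim D(x,S)\,p/B=p-1/B$. ∎

## 8 Conclusion

When revenues are equal, no product dominates and customers are cautious, exploration with noisy reviews can be solved within a constant factor of the optimal regret. This holds for all independent priors, review processes, capacities and horizons. The advice of [BDL26] to keep the strongest products on display survives as the water level of SoS. The remaining slots are filled by Gittins index when challengers are plentiful, and are shared among challengers otherwise.

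Several questions remain open. With unequal revenues, the ranking of products depends on the unknown optimal revenue, and our product-form weights do not remove that dependence. Our time change relies on the logit form, so other choice models need a different argument. We also do not know the best constant that can be achieved in polynomial time.

## Appendix A: Omitted proofs from Section 3

### A.1 Inverse moments (Lemma 3.1)

We use the following result of [BLM00]. Let $U\ge0$ be a function of independent variables, and let $U^{(i)}$ not depend on the $i$-th variable. If $0\le U-U^{(i)}\le1$ and $\sum_i(U-U^{(i)})\le U$, then $\mathbb P(U\le\mathbb EU-t)\le\exp(-t^2/(2\mathbb EU))$ for $0<t\le\mathbb EU$.

*Proof.* The conditions hold for $U=Y/a$, with $U^{(i)}$ obtained by setting the $i$-th variable to zero. Hence
$$\mathbb E(a+Y)^{-j}\le(a+\mathbb EY/2)^{-j}+a^{-j}e^{-\mathbb EY/(8a)}\lesssim(a+\mathbb EY)^{-j}.$$
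The last claim of the lemma follows because $u\le2/(a+W)$ and $a+V\ge B$. ∎

### A.2 Reweighting the shortfall of an assortment (Lemma 3.2)

*Proof.* Condition on $x$. For $\lambda\ge0$, let $U_\lambda=|\{i\notin S:w_i>\lambda\}|$ and $U'_\lambda=|\{i\in S:w_i\le\lambda\}|$. Then
$$W-w(S)=\int_0^\infty\min(U_\lambda,U'_\lambda)\,d\lambda.$$
Fix $\lambda$ and drop the subscript. The variables $U$ and $U'$ are independent, and each is a sum of independent indicators. Call their means $\mu$ and $\mu'$.

By the Paley–Zygmund inequality, $\mathbb P(U\ge\max(1,\mu/2))\ge\min(1,\mu)/8$, and likewise for $U'$. Therefore
$$\mathbb E\min(U,U')\ge\min(\mu,\mu',\mu\mu')/128.$$
Conditioning on one parameter raises $\mathbb E\chi$ by at most a factor $\kappa$, and conditioning on two raises it by at most $\kappa^2$. Expanding the sums of indicators gives
$$\mathbb E[U\chi]\le\kappa\mu\,\mathbb E\chi,\qquad\mathbb E[U'\chi]\le\kappa\mu'\,\mathbb E\chi,\qquad\mathbb E[UU'\chi]\le\kappa^2\mu\mu'\,\mathbb E\chi.$$
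The integer $\min(U,U')$ is at most each of $U$, $U'$ and $UU'$. Hence $\mathbb E[\min(U,U')\chi]\le128\kappa^2\,\mathbb E\min(U,U')\,\mathbb E\chi$. Integrating over $\lambda$ completes the proof. ∎
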